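\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ps}{\mathscr{P}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\W}{\mathcal{W}_{\bar p}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dnx}{n_\mathrm{x}}
\newcommand{\dnu}{n_\mathrm{u}}
\newcommand{\dny}{n_\mathrm{y}}
\newcommand{\dnr}{n_\mathrm{r}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{A Short Proof of the Data-Driven Dissipativity Test for Shifted-Affine Linear Parameter-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
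Verhoek, Berberich, Haesaert, Allg\"ower and T\'oth related finite-horizon dissipativity of a shifted-affine Linear Parameter-Varying (LPV) system to a quadratic test on one noise-free trajectory. We give a short, self-contained proof of their theorem by applying the rank--nullity theorem to the residual of the input-output equation. The proof invokes no Fundamental Lemma, constructs no state-space model, and needs neither controllability nor observability. As in the original, necessity requires a prefix of zeros at least as long as the lag, while sufficiency requires persistently exciting data and shortens the horizon by that prefix. Sufficiency also requires that admissible scheduling trajectories can be delayed. The original proof uses this tacitly, and we show that the statement is false without it.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ata-driven} analysis decides properties of a system from measurements, with no intermediate model. For \emph{linear time-invariant} (LTI) systems, its usual starting point is the \emph{Fundamental Lemma} \cite{Willems}, by which the windows of one sufficiently rich trajectory span all trajectories of the same length. This led to dissipativity tests over a finite horizon \cite{Maupong,Romer,Koch}; see \cite{vanWaarde} for recent work on the infinite horizon.

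In a \emph{linear parameter-varying} (LPV) system, the coefficients depend on a measured \emph{scheduling signal}. A general LPV Fundamental Lemma is given in \cite{LPVFL}. For \emph{shifted-affine} dependence, an explicit Hankel matrix representation appears in \cite{DPC}, a necessary and sufficient rank test in \cite{Behav}, and an input-state version for several trajectories in \cite{Wang}.

This paper concerns the LPV dissipativity test of Verhoek et al.\ \cite[Thm.~1]{Source}. The derivation given there is brief because it imports an LPV Fundamental Lemma \cite[Prop.~1]{Source}, which identifies the space generated by the data with the entire finite-horizon behavior. We show that this identification can be skipped. Dissipativity concerns only trajectories that start at rest, and these form the kernel of a block triangular matrix $E_{\bar p}$. That matrix maps the data space into a fixed space whose dimension is at most the system order and whose elements vanish after the lag. The second property gives necessity of the test, and the first gives sufficiency.

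The contributions are:
\begin{itemize}
\item[C1:] A direct proof of both parts of \cite[Thm.~1]{Source}, for any number of inputs and outputs and without the coprimeness assumption of \cite{Source}. The last step of sufficiency uses a delay property of the scheduling set, as the original proof does.
\item[C2:] An example showing that this property, which is not stated in \cite{Source}, cannot be omitted.
\end{itemize}

Several ingredients are borrowed. Linearity of the equation in the signals and their products with the scheduling is the idea behind \cite{DPC}. Deducing a spanning property from a dimension count follows \cite{MD}, and padding with zeros follows \cite{Romer}. The vector $z(\xi)$ used below is essentially the classical cut-and-shift state \cite{StateMaps,Realization}. Our contribution is to carry out the whole argument on these residuals.

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:rep} studies the residual. Section~\ref{sec:diss} proves the theorem (C1) and compares the proof with the earlier one. Section~\ref{sec:ex} contains the examples (C2), and Section~\ref{sec:concl} concludes.

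\subsection{Notation}
We write $\N=\{1,2,\dots\}$, $\otimes$ for the Kronecker product, and $q$ for the shift $(qp)_k=p_{k+1}$. The segment $w_{[a,b]}$ of a signal is identified with the stacked vector $\col(w_a,\dots,w_b)$. For a set of signals $\Ps$, the set of these vectors is $\Ps_{[a,b]}$.

\section{Problem setting}\label{sec:setting}
The definitions in this section are those of \cite{Source}. The system is
\begin{equation}\label{eq:io}
y_k+\sum_{i=1}^{n_\mathrm{a}}a_i(p_{k-i})y_{k-i}=\sum_{i=0}^{n_\mathrm{b}}b_i(p_{k-i})u_{k-i},
\end{equation}
where $u_k\in\R^{\dnu}$, $y_k\in\R^{\dny}$, $p_k\in\PP\subseteq\R^{n_\mathrm{p}}$, and the matrix functions $a_i,b_i$ are affine. Its lag is $\dnr=\max(n_\mathrm{a},n_\mathrm{b})$. Put $w_k=\col(u_k,y_k)$ and $M_i=[\,-b_i\ \ a_i\,]$ for $i\ge0$, with $a_0=I$ and all absent coefficients zero. Then \eqref{eq:io} becomes
\begin{equation}\label{eq:sys}
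\sum_{t=k-\dnr}^{k}M_{k-t}(p_t)w_t=0.
\end{equation}
Since $M_i$ is affine, there is a constant matrix $\hat M_i$ with
\begin{equation}\label{eq:affine}
M_i(\rho)v=M_i(0)v+\hat M_i(\rho\otimes v)\quad\text{for all }\rho,v.
\end{equation}

An \emph{initial condition} is any list $\xi=(p_t,w_t)_{t=1-\dnr}^{0}$ with $p_t\in\PP$. It is \emph{zero} if all its $w_t$ vanish, in which case its $p_t$ play no role. Given a set $\Ps\subseteq\PP^\N$ of admissible scheduling signals, the \emph{behavior} $\B$ consists of the pairs $(p,w)$ on $\N$ such that $p\in\Ps$ and, for some $\xi$, \eqref{eq:sys} holds for all $k\in\N$. By recursion in \eqref{eq:io}, every choice of $\xi$, $p\in\Ps$ and $u$ generates exactly one trajectory in $\B$.

The \emph{order} $\dnx$ is the least state dimension of a realization
\begin{equation}\label{eq:ss}
x_{k+1}=A_kx_k+B_ku_k,\qquad y_k=C_kx_k+D_ku_k
\end{equation}
of $\B$, whose matrices are determined by the signal $p$. The form of this dependence will not matter. As in \cite{Source}, statements involving $\dnx$ presuppose that a realization exists.

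\begin{definition}[$L$-dissipativity, \cite{Maupong,Source}]\label{def:diss}
Let $\Pi=\left[\begin{smallmatrix}Q&S\\S^\top&R\end{smallmatrix}\right]$ be symmetric. The system is \emph{$L$-dissipative} if $\sum_{k=1}^r w_k^\top\Pi w_k\ge0$ for $r=1,\dots,L$ along every trajectory in $\B$ with zero initial condition.
\end{definition}

\subsubsection*{Problem statement}
The first $N\ge L$ samples $\mathcal D_N=(p_k,w_k)_{k=1}^N$ of one trajectory in $\B$ are given. We want to justify the test of \cite{Source} on $\mathcal D_N$ directly from the definitions above.

\section{Data-driven LPV representations}\label{sec:rep}
\subsection{Data matrices}
For $j=1,\dots,N-L+1$, let $p^j=p_{[j,j+L-1]}$ and $w^j=w_{[j,j+L-1]}$ be the data windows. Let $H$ be the Hankel matrix with columns $w^j$. For $\bar p\in\Ps_{[1,L]}$, define the matrix $F_2(\bar p)$ blockwise by
\begin{equation}\label{eq:F2}
\big(F_2(\bar p)g\big)_t=\sum_j g_j\,(p^j_t-\bar p_t)\otimes w^j_t,\quad t=1,\dots,L.
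\end{equation}
The \emph{data space} is $\W=H\ker F_2(\bar p)$. The data are \emph{persistently exciting} (PE) of order $(L,\dnx)$ if
\begin{equation}\label{eq:PE}
\dim\W=\dnx+\dnu L\quad\text{for all }\bar p\in\Ps_{[1,L]}.
\end{equation}
In \cite{Source}, this dimension is prescribed for the projection of the row space of $H$ onto $\ker F_2(\bar p)$. The two conditions coincide, since $\rank(PH^\top)=\rank(HP)$ for the orthogonal projector $P$ onto that kernel.

\subsection{Residuals}
For $p\in\PP^L$, define the block lower triangular matrix $E_p$ by
\begin{equation}\label{eq:E}
(E_pv)_k=\sum_{t=1}^{k}M_{k-t}(p_t)v_t,\quad k=1,\dots,L.
\end{equation}
Thus $E_pv$ is the residual of \eqref{eq:sys} when $v$ is given a zero past. Moving the terms with $t\le0$ to the right, the equations \eqref{eq:sys} for $k=1,\dots,L$ read
\begin{equation}\label{eq:res}
E_pw_{[1,L]}=z(\xi),\quad z(\xi)_k=-\!\!\sum_{t=k-\dnr}^{0}\!\!M_{k-t}(p_t)w_t.
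\end{equation}
Each coefficient is evaluated at the time of the sample that it multiplies. Hence $z(\xi)$ depends on $\xi$ alone, and not on $p_1,\dots,p_L$. Let $\Z$ be the linear span of all $z(\xi)$. The sum in \eqref{eq:res} is empty for $k>\dnr$, so
\begin{equation}\label{eq:supp}
z_k=0\quad\text{for all }z\in\Z\text{ and }\dnr<k\le L.
\end{equation}

\begin{proposition}[Residuals of the data]\label{prop:res}
Let $\bar p\in\Ps_{[1,L]}$.
\begin{itemize}
\item[(a)] $\ker E_{\bar p}$ consists of the length-$L$ trajectories with scheduling $\bar p$ and zero initial condition. Its dimension is $\dnu L$.
\item[(b)] $E_{\bar p}\W\subseteq\Z$.
\item[(c)] $\dim\Z\le\dnx$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The equation $E_{\bar p}v=0$ is \eqref{eq:io} on $[1,L]$ with zero initial condition. It has exactly one solution for each input in $\R^{\dnu L}$.

(b) Each data window solves \eqref{eq:sys} with the $\dnr$ samples preceding it as initial condition; those at times $t\le0$ come from the initial condition of the experiment. Thus $E_{p^j}w^j\in\Z$ by \eqref{eq:res}. By \eqref{eq:affine} and \eqref{eq:F2}, block $k$ of $\sum_jg_j(E_{p^j}-E_{\bar p})w^j$ equals $\sum_{t=1}^k\hat M_{k-t}(F_2(\bar p)g)_t$. So $F_2(\bar p)g=0$ implies
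\begin{equation}\label{eq:key}
E_{\bar p}Hg=\sum_jg_jE_{p^j}w^j\in\Z.
\end{equation}

(c) Fix $p\in\Ps$ beginning with $\bar p$, and set $u=0$. Each $\xi$ then generates a trajectory $(p,w)\in\B$. By \eqref{eq:ss}, $w_{[1,L]}=Ox_1$ for some $x_1\in\R^{\dnx}$, where the matrix $O$ depends only on $p$. By \eqref{eq:res}, every $z(\xi)$ lies in $\im(E_{\bar p}O)$, which has dimension at most $\dnx$.
\end{proof}

\section{Data-driven dissipativity}\label{sec:diss}
\subsection{Finite-horizon dissipativity}
Fix $0\le\tau<L$. The test examines trajectories that vanish on $[1,\tau]$, whereas Definition~\ref{def:diss} starts at time~$1$. To pass from the former to the latter, it must be possible to delay a scheduling trajectory to the end of the window:
\begin{equation}\label{eq:delay}
\Ps_{[1,r]}\subseteq\Ps_{[L-r+1,L]},\quad r=1,\dots,L-\tau.
\end{equation}
This holds for every time-invariant scheduling set, meaning $q\Ps=\Ps$. In particular, it holds for $\PP^\N$, for rate bounds that allow zero increments, and for norm bounds around a constant nominal value. The proof in \cite{Source} uses such delays twice: in its Proposition~2, and when it reads an inequality on $[\tau+1,L]$ as one on $[1,L-\tau]$. Section~\ref{ex:delay} shows that \eqref{eq:delay} cannot be dropped. We therefore state it, and also record what holds without it.

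\subsection{Data-driven dissipativity of LPV systems}
Let $F_1$ consist of the first $\tau$ block rows of $H$, and set
\[
F(\bar p)=\begin{bmatrix}F_1\\F_2(\bar p)\end{bmatrix},\qquad \Pi_H=H^\top(I_L\otimes\Pi)H.
\]
Up to the order of the rows of $F$, these are the matrices of \cite{Source}. The test is
\begin{equation}\label{eq:test}
g^\top\Pi_Hg\ge0\quad\forall\,\bar p\in\Ps_{[1,L]},\ \forall\,g\in\ker F(\bar p).
\end{equation}

\begin{theorem}[{$(L-\tau)$-dissipativity, \cite[Thm.~1]{Source}}]\label{thm:main}
For the system \eqref{eq:io} and the data $\mathcal D_N$:
\begin{itemize}
\item[(i)] If the system is $L$-dissipative and $\dnr\le\tau<L$, then \eqref{eq:test} holds.
\item[(ii)] Let the data be PE of order $(L,\dnx)$, and let \eqref{eq:test} hold for some $\tau<L$. Then
\begin{equation}\label{eq:tail}
\sum_{k=\tau+1}^{L}\bar w_k^\top\Pi\bar w_k\ge0
\end{equation}
for every length-$L$ trajectory $(\bar p,\bar w)$ with zero initial condition and $\bar w_1=\dots=\bar w_\tau=0$. Under \eqref{eq:delay}, the system is therefore $(L-\tau)$-dissipative.
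\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $F(\bar p)g=0$ and $\bar w=Hg$. The blocks $k\le\tau$ of $E_{\bar p}\bar w$ vanish because $\bar w_1=\dots=\bar w_\tau=0$. The blocks $k>\dnr$ vanish by Proposition~\ref{prop:res}(b) and \eqref{eq:supp}. As $\tau\ge\dnr$, we get $E_{\bar p}\bar w=0$, so $\bar w$ is a trajectory with zero initial condition. Hence $g^\top\Pi_Hg=\sum_{k=1}^L\bar w_k^\top\Pi\bar w_k\ge0$.

(ii) Apply the rank--nullity theorem to $E_{\bar p}$ restricted to $\W$. By \eqref{eq:PE} and Proposition~\ref{prop:res},
\begin{align*}
\dim(\W\cap\ker E_{\bar p})&=\dim\W-\dim(E_{\bar p}\W)\\
&\ge(\dnx+\dnu L)-\dnx=\dim\ker E_{\bar p}.
\end{align*}
Thus $\ker E_{\bar p}\subseteq\W$. Each $\bar w$ in the statement is therefore $Hg$ for some $g\in\ker F_2(\bar p)$, and its leading zeros give $F_1g=0$. Now \eqref{eq:test} yields \eqref{eq:tail}.

Finally, let $(p,w)\in\B$ have zero initial condition and let $r\le L-\tau$. By \eqref{eq:delay}, some $\bar p\in\Ps_{[1,L]}$ ends with $p_{[1,r]}$. The length-$L$ sequence $\bar w=\col(0,\dots,0,w_1,\dots,w_r)$ solves \eqref{eq:sys} with scheduling $\bar p$ and zero initial condition, and it has at least $\tau$ leading zeros. For this sequence, \eqref{eq:tail} reads $\sum_{k=1}^rw_k^\top\Pi w_k\ge0$.
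\end{proof}

\begin{remark}[Comparison with the earlier proof]
The proof in \cite{Source} rests on the equality of $\W$ with the length-$L$ behavior under $\bar p$, which is quoted there without proof. The simplest derivation of this equality known to us is that of \cite{Behav}, whose method we describe from memory, as its full text was not available to us. It combines an LTI embedding with the exact dimension $\dnx+\dnu L$ of the behavior, obtained from a minimal state-space realization and its observability. Three steps of that route disappear here.
\begin{enumerate}
\item We never show that a general element of $\W$ is a trajectory. This is a real obligation, because the windows have different past schedulings and their initial conditions cannot simply be added (Section~\ref{ex:super}). Their residuals can be added, which is \eqref{eq:key}.
\item We never compute the dimension of the behavior. The only bound needed, Proposition~\ref{prop:res}(c), comes from counting the columns of one matrix. No realization is constructed, and no observability or coprimeness is used.
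\item We need no separate reduction from all partial sums to the last one \cite[Prop.~2]{Source}. A single delay handles both the prefix and the partial sums.
\end{enumerate}
\end{remark}

\begin{remark}[Matching horizons]
The proof of (i) shows that each tested vector $Hg$ is a trajectory with zero initial condition and $\tau$ leading zeros. If $q\Ps=\Ps$, deleting these zeros leaves an admissible trajectory of length $L-\tau$ with zero initial condition. Hence, for $q\Ps=\Ps$, PE data and $\dnr\le\tau<L$, the test \eqref{eq:test} is equivalent to $(L-\tau)$-dissipativity. The LTI counterpart is \cite[Thm.~7]{Koch}.
\end{remark}

\section{Examples}\label{sec:ex}
Neither example is needed for the proof. Both use $L=2$ and $N=6$.

\subsection{Example I: The delay property cannot be omitted}\label{ex:delay}
Consider the scalar system $y_k-y_{k-1}=p_ku_k$ with $\PP=[0,2]$. Its two polynomials are coprime, and $\dnr=\dnx=1$. Let $\Ps$ contain only the signal $(2,1,2,1,\dots)$, so that $\bar p=(2,1)$. Take $\tau=1$, $\Pi=\operatorname{diag}(1,-1)$ and the data
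\[
u=(1,0,0,0,0,1),\qquad y=(2,2,2,2,2,3).
\]
The windows $w^1=\col(1,2,0,2)$, $w^3=\col(0,2,0,2)$ and $w^5=\col(0,2,1,3)$ are linearly independent. They have scheduling $\bar p$, so they lie in $\W$. By Proposition~\ref{prop:res}(b) and \eqref{eq:supp}, every element of $\W$ satisfies $\bar y_2-\bar y_1=\bar u_2$. Thus $\dim\W=3$ and the data are PE.

If also $\bar w_1=0$, then $\bar y_2=\bar u_2$ and the total supply is zero. So \eqref{eq:test} holds. Yet the input $u_1=1$ applied from rest gives $y_1=2$ and supply $-3$, so the system is not $1$-dissipative. The last assertion of Theorem~\ref{thm:main}(ii) is therefore false if \eqref{eq:delay} is removed.

\subsection{Example II: Initial conditions do not add}\label{ex:super}
Consider the two-output system $y_k=\col(1,p_{k-1})u_{k-1}$ with $\Ps=[0,1]^\N$. Starting from rest, apply
\[
u=(1,0,0,1,0,0),\qquad p=(1,0,0,0,0,0).
\]
Windows $2$ and $5$ both have scheduling $\bar p=(0,0)$, so $w^2-w^5\in\W$. The first output of this difference is $y_2-y_5=\col(0,1)$. It is not of the form $\col(u_0,p_0u_0)$, so no initial condition produces it.

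Thus the shifted-affine form alone does not make $\W$ a set of trajectories. This behavior has no exact realization \eqref{eq:ss} and lies outside the assumptions of \cite{Source}. Theorem~\ref{thm:main}(i) still applies to it, since that part uses only Proposition~\ref{prop:res}(a) and~(b).

\section{Conclusions and future work}\label{sec:concl}
For shifted-affine LPV systems and noise-free data, the dissipativity test of \cite{Source} follows from the residual identity \eqref{eq:key}. Necessity, for $\tau\ge\dnr$, holds because the residuals vanish after the lag. Sufficiency, for PE data and scheduling sets satisfying \eqref{eq:delay}, holds because they span at most $\dnx$ dimensions. Noise in the equation would enter \eqref{eq:res} additively, which suggests this identity as a starting point for a robust version of the test.

\end{document}
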